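# Second Order Corrections Can Make a Nonmonotone BFGS Method Cycle on Strongly Convex Minimax Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The minimax algorithm of Zhou and Tits combines sequential quadratic programming (SQP) with a nonmonotone line search, a relaxed decrease requirement and an occasional second order correction. Its convergence theory assumes bounded, uniformly positive definite Hessian estimates, while its implementation uses BFGS estimates. We show that this gap cannot be closed, even for the maximum of seven strongly convex quadratics in two variables. From an open set of starting points, the iterates approach a cycle containing no stationary point. Such examples exist for every nonmonotone memory length and every fixed bound on the relative Euclidean length of the correction. The correction is the cause: for strongly convex functions with bounded Hessians, the iterates always converge if it is omitted, or if it is suitably bounded in both the Euclidean and the BFGS norm. On the same class, the standard decrease requirement makes the minimizer an accumulation point, but it guarantees convergence of the whole sequence if and only if the line search is monotone.

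**Key words.** Minimax problems, SQP, BFGS update, Second order correction, Nonmonotone line search, Counterexample.

## 1. Introduction.

We study the problem

$$(P)\qquad \text{minimize } f(x)=\max_{i=1,\dots,p}f_i(x)\quad\text{over } x\in\mathbb R^n,$$

in which the functions $f_i$ are smooth.

Han [2] proposed solving (P) by SQP, with a positive definite matrix $H_k$ standing in for the Hessian of the Lagrangian. A line search on $f$ may reject the full SQP step arbitrarily close to a solution (the Maratos effect). A second order correction prevents this, at the price of additional function evaluations [3,4]. In [6,7] the correction was combined with the nonmonotone search of Grippo, Lampariello and Lucidi [5], so that it is needed only finitely often. Zhou and Tits [1] adapted this scheme to (P). They used Han's relaxed decrease requirement, which allowed their analysis to work with a shorter memory.

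The global result of [1] (Theorem 3.3 there) is the following. If the $f_i$ are continuously differentiable, the level sets of $f$ are compact, and

$$\sigma_1I\preceq H_k\preceq\sigma_2I\quad\text{for all }k\text{ and some }\sigma_1,\sigma_2>0,\tag{1}$$

then every accumulation point of the iterates is stationary. The implementation reported in [1] takes $H_0=I$ and uses Powell's modified BFGS formula [8], which does not enforce (1). How much of the theorem survives for this choice?

The theory for $p=1$ suggests that all of it should survive under strong convexity. Powell [9] proved that BFGS with a Wolfe search needs no hypothesis on the matrices when the objective is smooth and convex with bounded level sets. Byrd and Nocedal [10] treated backtracking on strongly convex functions, and Han and Liu [11] studied nonmonotone searches. The smooth counterexamples of Dai and Mascarenhas [13–15] are nonconvex; see also [16]. Xie [17] recently gave a convex polyhedral counterexample, in which BFGS is applied directly to the nonsmooth function.

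We show that the theorem fails without (1), even when every $f_i$ is a strongly convex quadratic. In our example every stepsize equals one, the matrices stay bounded, and Powell's modification is never invoked. The same algorithm without the correction solves the problem from every starting point. Thus a device meant to improve the local rate can destroy global convergence. Approaching a symmetric cycle at a geometric rate is an idea of Powell [12], also used in [13–15]. Here the cycle is sustained by the correction, which keeps turning the step away from the direction in which $H_k$ is too small.

We also determine what the relaxed requirement costs. With the standard requirement, a subsequence always converges to the minimizer on the strongly convex class. With any nonmonotone memory, however, the correction can throw the iterates away from the minimizer infinitely often.

Section 2 states the algorithm. Section 3 gives the counterexample and a safeguard that restores convergence. Section 4 treats the standard decrease requirement, and Section 5 discusses the scope of the results. Two proofs are deferred to the Appendix.

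## 2. The algorithm.

Write $\|z\|_H=\langle z,Hz\rangle^{1/2}$ and $L(x,\lambda)=\sum_i\lambda_if_i(x)$. At $x_k$, the direction $d_k$ minimizes

$$\tfrac12\|d\|_{H_k}^2+m_k(d),\qquad m_k(d)=\max_i\{f_i(x_k)+\langle\nabla f_i(x_k),d\rangle\}.\tag{2}$$

It is characterized by the existence of a probability vector $\lambda_k$, supported on the indices that attain $m_k(d_k)$, such that

$$H_kd_k+\nabla_xL(x_k,\lambda_k)=0.\tag{3}$$

Hence $m_k(d_k)=L(x_k,\lambda_k)-\|d_k\|_{H_k}^2$, and

$$\Delta_k:=f(x_k)-m_k(d_k)\ \ge\ \|d_k\|_{H_k}^2.\tag{4}$$

The correction $\tilde d_k$ minimizes

$$\tfrac12\|d_k+\tilde d\|_{H_k}^2+\max_i\{f_i(x_k+d_k)+\langle\nabla f_i(x_k),\tilde d\rangle\}.\tag{5}$$

The line search compares trial values with

$$R_k=\max_{0\le\ell\le M}f(x_{k-\ell}),$$

where $x_j=x_0$ for $j<0$. It uses either the relaxed or the standard measure of decrease:

$$\text{(R)}\quad\delta_k=\|d_k\|_{H_k}^2,\qquad\qquad\text{(S)}\quad\delta_k=\Delta_k.$$

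**Algorithm NLS.**

*Parameters.* $\alpha\in(0,\frac12)$, $\beta\in(0,1)$, $\theta\in(0,1]$, an integer $M\ge0$, and one of the rules (R), (S).

*Data.* $x_0\in\mathbb R^n$ and a symmetric matrix $H_0\succ0$. Start with $k=0$.

*Step 1. Direction and stepsize.*

i. Obtain $d_k$ and $\lambda_k$ from (2). Stop if $d_k=0$.

ii. If $f(x_k+d_k)\le R_k-\alpha\delta_k$, put $t_k=1$, $\tilde d_k=0$ and pass to Step 2.

iii. Obtain $\tilde d_k$ from (5). Replace it by zero if $\|\tilde d_k\|>\theta\|d_k\|$.

iv. Let $t_k$ be the largest $t\in\{1,\beta,\beta^2,\dots\}$ with $f(x_k+td_k+t^2\tilde d_k)\le R_k-\alpha t\delta_k$.

*Step 2. Updates.* Put

$$s_k=t_kd_k+t_k^2\tilde d_k,\qquad x_{k+1}=x_k+s_k,\qquad y_k=\nabla_xL(x_{k+1},\lambda_k)-\nabla_xL(x_k,\lambda_k).$$

If $s_k=0$, put $H_{k+1}=H_k$. Otherwise let $\hat y_k=\vartheta y_k+(1-\vartheta)H_ks_k$, with $\vartheta$ the largest number in $[0,1]$ for which $\langle\hat y_k,s_k\rangle\ge\frac15\|s_k\|_{H_k}^2$, and put

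$$H_{k+1}=H_k-\frac{H_ks_ks_k^TH_k}{\|s_k\|_{H_k}^2}+\frac{\hat y_k\hat y_k^T}{\langle\hat y_k,s_k\rangle}.\tag{6}$$

Increase $k$ and repeat Step 1. □

**Remark 2.1.** The algorithm of [1] has $M=2$, $\theta=1$ and rule (R). Its reported implementation uses $\alpha=0.1$, $\beta=0.5$, $H_0=I$ and the update of [8], which is written out in Step 2.

The sequence $\{R_k\}$ is nonincreasing, so $f(x_k)\le R_k\le f(x_0)$. The matrices remain positive definite, and for $s_k\neq0$ the determinant formula for the BFGS update gives

$$\rho_k:=\frac{\det H_{k+1}}{\det H_k}=\max\Big\{\frac15,\ \frac{\langle y_k,s_k\rangle}{\|s_k\|_{H_k}^2}\Big\}.\tag{7}$$

If $s_k=0$, then $\rho_k=1$.

## 3. Convergence analysis.

All problems considered below satisfy the following assumption. Nothing is assumed about $\{H_k\}$.

**A1.** The $f_i$ are twice continuously differentiable, and $\mu I\preceq\nabla^2f_i(x)\preceq\kappa I$ for all $i$ and $x$, where $0<\mu\le\kappa$.

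Then $f$ has compact level sets, and its minimizer $x^*$ is its only stationary point. Put $f^*=f(x^*)$.

### 3.1. Failure of global convergence.

Write $x=(u,v)$, let $\tau\in\{0,\frac12\}$, and let $f=\max\{q_1,q_2,q_3,q_4\}$, where

$$\begin{aligned}
q_1&=4(u^2+v^2)+\tau(u+v)+\max\{0,\,-u-v-3\},\\
q_2&=2(u-2v)^2+12v^2+4u-1+\max\{-v,\,55v\},\\
q_3&=2(v-2u)^2+12u^2+4v-1+\max\{-u,\,55u\},\\
q_4&=66(u-v)^2+18(u+v-1)^2-141.
\end{aligned}\tag{8}$$

Each of $q_1,q_2,q_3$ is the maximum of two quadratics with a common Hessian, which we call its *pieces*. These six pieces and $q_4$ are the functions $f_1,\dots,f_7$. They satisfy A1, and exchanging $u$ and $v$ permutes them. The value $\tau=\frac12$ gives Theorem 3.3, and $\tau=0$ is used in Section 4.

The first piece of $q_1$ has its minimum $-\tau^2/8$ at $-\frac\tau8(1,1)$, where the other six functions are at most $-1$. Therefore

$$x^*=-\tfrac\tau8(1,1),$$

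and $f$ is a single quadratic near $x^*$.

The relevant points are

$$O=(0,0),\qquad P=(1,0),\qquad P'=(0,1),\qquad Z=(-2,-1).$$

The iterates will approach the cycle $P,O,P',O$. On arrival near $O$ from $P$, the SQP step aims at $Z$, and the correction redirects it to $P'$. The other half of the cycle is the mirror image.

Table 1 lists the values of the $q_j$. Its last three columns give the maxima, over the pieces $\phi$ of $q_j$, of

$$\text{(a) }\ \phi(P)+\langle\nabla\phi(P),O-P\rangle,\qquad\text{(b) }\ \phi(O)+\langle\nabla\phi(O),Z\rangle,\qquad\text{(c) }\ \phi(Z)+\langle\nabla\phi(O),P'-Z\rangle.$$

| | at $O$ | at $P$ | at $Z$ | (a) | (b) | (c) |
|---|---|---|---|---|---|---|
| $q_1$ | $\mathbf 0$ | $4+\tau$ | $20-3\tau$ | $-4$ | $\boldsymbol{-3\tau}$ | $20+\tau$ |
| $q_2$ | $-1$ | $5$ | $4$ | $\mathbf{-3}$ | $-8$ | $66$ |
| $q_3$ | $-1$ | $\mathbf{74}$ | $63$ | $-21$ | $-3$ | $\mathbf{69}$ |
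| $q_4$ | $-123$ | $-75$ | $\mathbf{213}$ | $-207$ | $-15$ | $\mathbf{69}$ |

*Table 1. Column maxima are in bold.*

Define

$$B=\begin{pmatrix}4&-8\\-8&16\end{pmatrix},\qquad E=\begin{pmatrix}0&0\\0&1\end{pmatrix},\qquad H_0=\begin{pmatrix}8&-8\\-8&8\end{pmatrix}+\omega^3E,\tag{9}$$

where $\omega>0$ is small. In this subsection the algorithm is applied to (8) with this $H_0$, and with the norm $\|\cdot\|_{H_0}$ in Step 1 iii.

This is only a choice of coordinates. Let $T=H_0^{-1/2}$. Then $T^{-1}x_k$ and $TH_kT$ are exactly the points and matrices generated for the functions $x\mapsto f_i(Tx)$, with initial matrix $I$ and the Euclidean norm in Step 1 iii. Indeed, (2), (5), (6) and the acceptance tests are invariant under linear changes of variables.

For $s=(s_u,s_v)$ put $s^\perp=(-s_v,s_u)$. In two dimensions, if $\hat y_k=y_k$, formula (6) reads

$$H_{k+1}=\frac{y_ky_k^T}{\langle y_k,s_k\rangle}+\frac{\det H_k}{\|s_k\|_{H_k}^2}\,s_k^\perp(s_k^\perp)^T.\tag{10}$$

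The first lemma describes the move from $P$ to $O$.

**Lemma 3.1.** There is an $\epsilon>0$ with the following property. Let $x_k=(a,0)$, and let $H_k\succ0$ have first column $(\eta,\zeta)$, where

$$|a-1|<\epsilon,\qquad|\eta-8|<\epsilon,\qquad-8-\epsilon<\zeta<\epsilon.$$

Then, under either rule, Step 1 ii accepts the full step, $\hat y_k=y_k$, and

$$x_{k+1}=(b,0),\qquad b=a-\frac{4(a+1)}{\eta},\qquad H_{k+1}=B+\frac{\det H_k}{\eta}E.$$

*Proof.* Put $d=(b-a,0)$ and note that $b=O(\epsilon)$. The linearizations of the two pieces of $q_2$ agree on the line $v=0$. By column (a) and continuity, at $(b,0)$ they strictly exceed the other five linearizations.

The gradients of these pieces at $x_k$ are $(4a+4,\,-8a+l)$ with $l=-1$ and $l=55$. The vector

$$-H_kd=(4a+4,\ \zeta(a-b))$$

has the same form with $l=8a+\zeta(a-b)$. This number is within $O(\epsilon)$ of $[0,8]$, so it lies in $(-1,55)$. Thus (3) holds with two positive multipliers, and $d_k=d$.

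By Table 1, up to errors $O(\epsilon)$, we have $f(x_k)=74$, $f(b,0)=0$ and $\Delta_k=77$. Hence $f(b,0)<f(x_k)-\frac12\Delta_k$, and the step is accepted.

Both active pieces have the same Hessian, so $y_k=(b-a)(4,-8)$. Therefore $\langle y_k,s_k\rangle/\|s_k\|^2_{H_k}=4/\eta>\frac15$, and (10) gives $H_{k+1}$. □

For $k\ge1$ and $w>0$, we say that $C(k,w)$ holds if

$$x_k=(w,0),\qquad H_k=B+\gamma E\ \text{ with }0<\gamma<w^2,\qquad f(x_{k-1})>74+180w.$$

We write $C'(k,w)$ for the same condition with the coordinates exchanged. The next lemma shows that two iterations turn either condition into the other, with a smaller $w$.

**Lemma 3.2.** For each $\theta\in(0,1]$ there is a $\bar w>0$ with the following property. Suppose that $M\ge1$, $f(x_0)<100$ and $0<w,\omega\le\bar w$. Suppose also that rule (R) is used, or that $\tau=0$ and rule (S) is used. If $C(k,w)$ holds, then iterations $k$ and $k+1$ have stepsize one and use the unmodified BFGS update,

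$$x_{k+1}=\big(0,\ 1+\tfrac32w+O(w^2)\big),\qquad H_{k+1}=8E+O(w),$$

and $C'(k+2,w')$ holds with

$$w'=\tfrac34w+O(w^2)\in(0,\tfrac45w).$$

The statement with the coordinates exchanged also holds.

*Proof.* The constants implied by $O(\cdot)$ are absolute, and inequalities are asserted for $\bar w$ small enough.

First we compute the direction. Let

$$\xi=\frac{4w-\gamma}{36+\gamma}=\frac w9+O(w^2),\qquad z=Z+\xi(1,-1),$$

and

$$d=z-x_k=Z-\frac w9(8,1)+O(w^2).\tag{11}$$

The point $z$ lies on the line $u+v=-3$, where the linearizations of the pieces of $q_1$ agree. By column (b), they strictly exceed the other linearizations at $z$.

The gradients of these pieces at $x_k$ are $g=(8w+\tau,\tau)$ and $g-(1,1)$. Moreover,

$$H_kd=4(3\xi-w)(1,-2)-\gamma(1+\xi)(0,1).$$

The choice of $\xi$ makes the two components of $g+H_kd$ equal, so

$$g+H_kd=\nu(1,1),\qquad\nu=\tau+4w+12\xi=\tau+\tfrac{16}3w+O(w^2)\in(0,1).$$

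Thus $d_k=d$, with multipliers $1-\nu$ and $\nu$ on the pieces of $q_1$. In particular, $y_k=8s_k$ whatever step is taken. Also,

$$\|d_k\|^2_{H_k}=4(3\xi-w)^2+\gamma(1+\xi)^2=O(w^2).$$

The first piece of $q_1$ attains $f(x_k)$, so $\Delta_k=-\langle g,d_k\rangle$. For $\tau=0$ this equals $16w+O(w^2)$. In both cases allowed by the lemma, therefore,

$$\delta_k\le16w+O(w^2).\tag{12}$$

Since $f(z)=213+O(w)$ and $R_k<100$, Step 1 ii rejects the full step.

Second we compute the correction. We seek the corrected point in the form $(0,a)$. For a quadratic $\phi$, the corresponding affine term in (5) has at this point the value

$$\phi(x_k)+\langle\nabla\phi(x_k),(0,a)-x_k\rangle+\tfrac12\langle d,\nabla^2\phi\,d\rangle.\tag{13}$$

The terms $-u$ and $55u$ contribute zero to (13), so the two pieces of $q_3$ give the same value. The function $q_4$ also gives this value exactly when (13) vanishes for

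$$\phi=64u^2-88uv+82v^2-36u-40v-122,$$

which is $q_4$ minus the part of $q_3$ outside the maximum. By (11), this condition is

$$(40+88w)a=-122-64w^2+64d_u^2-88d_ud_v+82d_v^2=40+148w+O(w^2).$$

Define $a$ by this equation. Then $a=1+\frac32w+O(w^2)$. By column (c), the three tied terms strictly exceed the other four.

Up to errors $O(w)$, the gradients of the tied terms are $(-1,4)$, $(55,4)$ and $(-36,-36)$, and $-H_k((0,a)-x_k)$ is $(8,-16)$. The three gradients are affinely independent, and

$$(8,-16)=\tfrac3{112}(-1,4)+\tfrac{53}{112}(55,4)+\tfrac12(-36,-36).$$

The weights remain positive under small perturbations. Hence the optimality conditions of (5) hold, and its solution is

$$\tilde d_k=(0,a)-z=(2,2)+O(w).$$

Third we check that the corrected point is accepted. By (9), $\|(u,v)\|_{H_0}^2=8(u-v)^2+\omega^3v^2$. Consequently

$$\|d_k\|_{H_0}\ge2,\qquad\|\tilde d_k\|_{H_0}=O(w+\omega^{3/2})<2\theta,\tag{14}$$

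and the correction is retained. Near $P'$ we have $f=q_2$, so

$$f(0,a)=20a^2+55a-1=74+\tfrac{285}2w+O(w^2).\tag{15}$$

By (12), $C(k,w)$ and $M\ge1$,

$$f(0,a)+\tfrac12\delta_k<74+180w<f(x_{k-1})\le R_k.$$

Thus $t_k=1$ and $x_{k+1}=(0,a)$.

Finally we follow the matrices. We have $s_k=(-w,a)$, $\langle y_k,s_k\rangle=8+O(w)$ and $\|s_k\|^2_{H_k}=16+O(w)$, so $\hat y_k=y_k$. Since $\det H_k=4\gamma$, formulas (7) and (10) give

$$H_{k+1}=8E+O(w),\qquad(H_{k+1})_{22}=8+O(w^2),\qquad\det H_{k+1}=2\gamma(1+O(w)).$$

Lemma 3.1, with the coordinates exchanged, now applies to iteration $k+1$. It yields a point and a matrix of the form required by $C'(k+2,w')$, with

$$w'=\tfrac12(a-1)+O(w^2)=\tfrac34w+O(w^2),\qquad\gamma'=\tfrac14\gamma(1+O(w)).$$

Because $\frac14<\frac9{16}$, we have $0<\gamma'<w'^2$. Because $180w'=135w+O(w^2)$, (15) gives $f(x_{k+1})>74+180w'$. This proves $C'(k+2,w')$.

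The only part of the algorithm that is not symmetric in $u$ and $v$ is the norm in Step 1 iii. The estimates (14) also hold for the mirrored vectors, and the last assertion follows. □

**Theorem 3.3.** For every $\theta\in(0,1]$ there are seven strongly convex quadratics on $\mathbb R^2$ and a nonempty open set $U$ with the following property. Apply Algorithm NLS with rule (R), $H_0=I$, $x_0\in U$, and any $\alpha\in(0,\frac12)$, $\beta\in(0,1)$ and $M\ge1$. Then

(i) $\{x_k\}$ has exactly three accumulation points, none of them stationary, and $\inf_k\|d_k\|>0$;

(ii) $t_k=1$ and $\hat y_k=y_k$ for all $k$;

(iii) $\{H_k\}$ is bounded, and $\det H_{k+1}/\det H_k\to\frac12$.

*Proof.* Take $\tau=\frac12$ and work in the coordinates of (8) and (9). Start from $x_0=(1+\omega,0)$. For small $\omega$, Lemma 3.1 applies with $\eta=8$ and $\zeta=-8$, and gives

$$x_1=(\omega/2,0),\qquad H_1=B+\omega^3E.$$

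Also $f(x_0)=74+95\omega+20\omega^2$. Hence, for a sufficiently small $\omega$, which we now fix, $C(1,\omega/2)$ holds and $f(x_0)<100$.

Lemma 3.2 then applies indefinitely, with values of $w$ that tend to zero. Thus

$$x_{4j}\to P,\qquad x_{4j+2}\to P',\qquad x_{2j+1}\to O.$$

None of these limits is $x^*=-\frac1{16}(1,1)$. The remaining assertions follow from the expressions for the directions, matrices and determinants found in the two lemmas.

It remains to vary $x_0$. In each quadratic program of iterations $0,1,2$ of this run, the active gradients are affinely independent and their multipliers are positive. Since $H_k\succ0$, the optimality equations for that active set form a nonsingular linear system. Its solution varies continuously with the data, so the active set is locally constant. All tests in these iterations are decided by strict inequalities, uniformly in $\alpha$ and $M\ge1$. Hence, for nearby $x_0$, the same active sets and decisions occur, and the points and matrices vary continuously.

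The two pieces of $q_3$ are active both in the correction at iteration 1 and in the direction at iteration 2. This puts $x_2$ and $x_3$ exactly on the line $u=0$. By (10), $H_3$ then has exactly the form required in $C'$. The other requirements of $C'$ are strict inequalities. So $C'(3,w)$ holds, with some $w<\bar w$, for all $x_0$ in a neighborhood of $(1+\omega,0)$, and Lemma 3.2 applies from there on. The change of variables described after (9) completes the proof. □

**Remark 3.1.** Near $O$, the direction $d_k$ is almost a null vector of $H_k$. By (7), a step along it would multiply the determinant by a factor of order $w^{-2}$. The corrected step instead points where $H_k$ overestimates the curvature by a factor of two, and so does the return step.

**Remark 3.2.** Two variables are necessary. If $n=1$, A1 holds and $s_k\ne0$, then $H_{k+1}=\max\{y_k/s_k,\,H_k/5\}$ with $\mu\le y_k/s_k\le\kappa$. Thus (1) holds automatically.

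### 3.2. Global convergence with a second safeguard.

Theorem 3.3 shows that no fixed reduction of $\theta$ prevents cycling. We now show that it suffices to take $\theta<1$ and to bound the correction in the current BFGS norm as well.

Assume A1. If the algorithm stops, it does so at $x^*$, so we consider infinite runs. The next three lemmas hold for both rules, all $M\ge0$ and all $\theta\in(0,1]$. They remain valid if further corrections are replaced by zero in Step 1 iii.

The first lemma is the trace and determinant argument of [9,10]. The second extends its usual consequence to steps that are not parallel to $d_k$. Both are proved in the Appendix.

**Lemma 3.4.** For all $k$, $\|H_k\|\le\operatorname{tr}H_0+\kappa k$. There is a constant $\bar\rho$ such that, for every $N\ge1$, at most $N/(4(M+1))$ indices $k<N$ have $\rho_k>\bar\rho$. □

Call an index $k$ *good* if $\rho_k\le\bar\rho$.

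**Lemma 3.5.** The line search terminates, and there is a $\underline t>0$ such that $t_k\ge\underline t$ for all good $k$. □

Let $R_\infty=\lim_kR_k$, so that $R_\infty\ge f^*$.

**Lemma 3.6.** There is an infinite set $K$ of good indices along which

$$(1+\|H_k\|)\,\delta_k\to0\qquad\text{and}\qquad f(x_{k+1})\to R_\infty.$$

If also $\Delta_k\to0$ along $K$, then $f(x_k)\to f^*$ along $K$.

*Proof.* Put $r=M+1$. For each $j\ge0$ choose $k_j$ with $jr\le k_j<(j+1)r$ and $f(x_{k_j+1})=R_{(j+1)r}$. The acceptance test gives

$$R_{(j+1)r}\le R_{jr}-\alpha t_{k_j}\delta_{k_j}.$$

Hence $\varepsilon_J:=\sum_{j\ge J}t_{k_j}\delta_{k_j}$ tends to zero as $J\to\infty$.

By Lemma 3.4, at most $J/2$ indices below $2Jr$ are not good. So at least $J/2$ of the indices $k_j$ with $J\le j<2J$ are good. By Lemma 3.5, one of them satisfies

$$\delta_{k_j}\le\frac{2\varepsilon_J}{\underline tJ}.$$

Choose one such index for each $J\ge1$, and let $K$ be the resulting infinite set. Since $k_j<2Jr$, the bound on $\|H_k\|$ gives the first limit. The second follows from the definition of $k_j$.

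The function $L(\cdot,\lambda_k)$ is $\mu$-strongly convex and does not exceed $f$. By (3),

$$f^*\ge L(x_k,\lambda_k)-\frac{\|H_kd_k\|^2}{2\mu}.$$

Now $L(x_k,\lambda_k)\ge m_k(d_k)=f(x_k)-\Delta_k$, and $\|H_kd_k\|^2\le\|H_k\|\,\delta_k$ by (4). Therefore

$$f(x_k)-f^*\le\Delta_k+\frac{\|H_k\|\,\delta_k}{2\mu},$$

which proves the last assertion. □

**Theorem 3.7.** Assume A1, let $\theta<1$, and in Step 1 iii also replace $\tilde d_k$ by zero whenever

$$\|\tilde d_k\|_{H_k}>\|d_k\|_{H_k}.\tag{16}$$

Then $x_k\to x^*$ for every $x_0$, every $H_0\succ0$, every $M\ge0$ and either rule. The same holds if the correction is always omitted.

*Proof.* In both cases

$$\|s_k\|\ge(1-\theta)t_k\|d_k\|>0,\qquad\|s_k\|_{H_k}\le2t_k\|d_k\|_{H_k}.$$

Since $\langle y_k,s_k\rangle\ge\mu\|s_k\|^2$, (7) and (4) give, for good $k$,

$$\mu(1-\theta)^2\|d_k\|^2\le4\bar\rho\,\|d_k\|_{H_k}^2\le4\bar\rho\,\delta_k.$$

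Thus $d_k\to0$ and $s_k\to0$ along the set $K$ of Lemma 3.6.

Let $\Gamma$ bound all $\|\nabla f_i\|$ on the compact convex set $\{x:f(x)\le f(x_0)\}$. Then

$$\Delta_k\le\Gamma\|d_k\|,\qquad|f(x_{k+1})-f(x_k)|\le\Gamma\|s_k\|.$$

By Lemma 3.6, $f(x_k)\to f^*$ along $K$, and so $R_\infty=f^*$. Since $f(x_k)\le R_k$, the whole sequence $\{f(x_k)\}$ tends to $f^*$. Strong convexity gives $x_k\to x^*$. □

**Remark 3.3.** The safeguard requires no additional function evaluation, and it preserves the results of [1]. The global proofs there use only the property $\|\tilde d_k\|\le\|d_k\|$ of the correction. Under the local hypotheses there, which include (1), Proposition 3.4 of [1] gives $d_k\to0$ and $\|\tilde d_k\|=O(\|d_k\|^2)$. Neither safeguard then discards a correction for large $k$.

## 4. Alternative line search rules.

Section 5 of [1] compares rules (R) and (S), which have the same global convergence property under (1). With BFGS matrices they differ. In this section the safeguard (16) is not used.

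**Theorem 4.1.** Assume A1, and consider an infinite run of Algorithm NLS with rule (S), any $\theta\in(0,1]$ and any initial data. For every $M\ge0$, the minimizer $x^*$ is an accumulation point of $\{x_k\}$. If $M=0$, then $x_k\to x^*$.

*Proof.* Here $\delta_k=\Delta_k$, so Lemma 3.6 gives $f(x_k)\to f^*$ along $K$. If $M=0$, the values $f(x_k)$ are nonincreasing, and the limit holds along the whole sequence. Strong convexity gives both conclusions. □

By Theorem 3.3, the first conclusion is false under rule (R) for every $M\geq1$. The second conclusion cannot be extended to any positive $M$.

**Theorem 4.2.** For every $\theta\in(0,1]$ there are seven strongly convex quadratics on $\mathbb R^2$ and a nonempty open set $U$ with the following property. Under either rule, with $H_0=I$, $x_0\in U$, and any $\alpha\in(0,\frac12)$, $\beta\in(0,1)$ and $M\ge1$, the odd iterates converge to $x^*$, while the even iterates accumulate at two nonstationary points. Moreover, $\inf_k\|d_k\|>0$.

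*Proof.* Take $\tau=0$ in (8), so that $x^*=O$. Lemmas 3.1 and 3.2 then hold under both rules. The construction in the proof of Theorem 3.3 again gives, for an open set of starting points, $x_{2j+1}\to O$, $x_{4j}\to P$ and $x_{4j+2}\to P'$, with directions bounded away from zero. □

In this example the algorithm comes arbitrarily close to the solution. Yet a stopping test on $\|d_k\|$ with a small tolerance, the kind used in [1], is never satisfied.

## 5. Concluding remarks.

The lower bound in (1) cannot be removed from the theorem of Zhou and Tits by appealing to the BFGS update, even for strongly convex quadratics. Under A1, convergence is restored by omitting the correction, or by taking $\theta<1$ and adding the test (16). The standard decrease requirement alone restores convergence of a subsequence, and it guarantees convergence of the whole sequence exactly when $M=0$.

The counterexamples concern the algorithm of Section 2 in exact arithmetic. They make no claim about codes that contain further safeguards, such as matrix resets. They are stable under changes of the starting point, but we do not claim stability under changes of the functions. They are also badly scaled in the coordinates where $H_0=I$. We have not settled the monotone case $M=0$ with rule (R) and without (16).

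## Appendix. Proofs of Lemma 3.4 and Lemma 3.5.

*Proof of Lemma 3.4.* Let $s_k\ne0$. By A1, $y_k=As_k$ for a symmetric matrix $A$ with $\mu I\preceq A\preceq\kappa I$. Hence $\|y_k\|^2\le\kappa\langle y_k,s_k\rangle$. The function $z\mapsto\|z\|^2/\langle z,s_k\rangle$ is convex where its denominator is positive, so

$$\frac{\|\hat y_k\|^2}{\langle\hat y_k,s_k\rangle}\le\kappa+\frac{\|H_ks_k\|^2}{\|s_k\|^2_{H_k}}.$$

By (6), $\operatorname{tr}H_{k+1}\le\operatorname{tr}H_k+\kappa$. This also holds if $s_k=0$, and the first assertion follows.

Consequently there is a $C>1$ such that, for all $N\ge1$,

$$\prod_{k<N}(5\rho_k)=5^N\frac{\det H_N}{\det H_0}\le5^N\frac{(\operatorname{tr}H_0+\kappa N)^n}{\det H_0}\le C^N.$$

Every factor on the left is at least one. The second assertion therefore holds with $\bar\rho=C^{4(M+1)}$. □

*Proof of Lemma 3.5.* We omit the index $k$ on $x,d,\tilde d,s,H,m$ and $\Delta$. Put $e=d+\tilde d$ and $b=\frac\kappa2\|d\|^2$. We first show that

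$$m(e)\le f(x)+b,\qquad\|\tilde d\|_H^2\le b.\tag{A.1}$$

This is clear if $\tilde d=0$. Otherwise $e$ minimizes $\tilde F=\frac12\|\cdot\|_H^2+\tilde m$, where

$$\tilde m(z)=\max_i\{f_i(x+d)+\langle\nabla f_i(x),z-d\rangle\}.$$

By A1, $m\le\tilde m\le m+b$. Thus $m(e)\le\tilde F(e)\le\tilde F(0)\le f(x)+b$.

The direction $d$ minimizes $F=\frac12\|\cdot\|_H^2+m$. Strong convexity gives

$$F(e)\ge F(d)+\tfrac12\|\tilde d\|_H^2,\qquad\tilde F(d)\ge\tilde F(e)+\tfrac12\|\tilde d\|_H^2.$$

Adding these inequalities yields $\|\tilde d\|_H^2\le(\tilde m-m)(d)-(\tilde m-m)(e)\le b$. This proves (A.1).

For $t\in(0,1]$, the vector $td+t^2\tilde d$ is the convex combination of $0,d,e$ with weights $1-t,\ t-t^2,\ t^2$. Its norm is at most $2t\|d\|$. Convexity of $m$, A1 and (A.1) give

$$f(x+td+t^2\tilde d)\le f(x)-t(1-t)\Delta+\tfrac52\kappa t^2\|d\|^2.$$

If $t$ is rejected, the left side exceeds $f(x)-\frac12t\Delta$. A rejected $t\le\frac14$ therefore satisfies

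$$\Delta<10\kappa t\|d\|^2.\tag{A.2}$$

Since $\Delta>0$, the line search terminates.

Suppose now that $t_k<\beta/4$. Then (A.2) holds for $t=t_k/\beta$. Put $c=1+\sqrt{10/\beta}$. From (4), (A.1) and (A.2),

$$\|s\|_H\le t_k\|d\|_H+t_k^2\|\tilde d\|_H\le c\sqrt\kappa\;t_k^{3/2}\|d\|.$$

Also $\|s\|\ge t_k(1-t_k)\|d\|\ge\frac12t_k\|d\|$. By (7),

$$\rho_k\ge\frac{\mu\|s\|^2}{\|s\|_H^2}\ge\frac{\mu}{4c^2\kappa\,t_k}.$$

Hence every good index satisfies $t_k\ge\underline t:=\min\{\beta/4,\ \mu/(4c^2\kappa\bar\rho)\}$. □
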